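\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, enumerate, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S^{d-1}_+}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rsel}{R^{\mathrm{sel}}}

\title{\bf Stability of perfect reconstruction in Principal Component Analysis for max-stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-stable principal component analysis, introduced by Reinbott and Jan{\ss}en, encodes a $d$-variate max-stable random vector by $p$ max-linear combinations and decodes it max-linearly. Their main theorem states that this can be done without loss exactly when $p$ of the coordinates generate all the others. We extend the theorem from zero error to arbitrary error, with no assumption on the dependence structure. For standard margins, if some encoder and decoder have reconstruction error $\eps$, then there are $p$ coordinates that recover every other coordinate with error at most $2\eps$, and there are $p$ coordinates with total error at most $(d-p+1)\eps$. For every $2\le p<d$ the last factor cannot be taken below $d-p$, whereas for $p=1$ the optimal factor is $2-2/d$. Finally, we give a polynomial-time selection procedure whose guarantee refers to the global optimum of max-stable PCA, and which consistently recovers a smallest generating set of coordinates.
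\end{abstract}

\section{Introduction}

The dimension of a random vector can be reduced by forming a few new variables from its coordinates, as principal component analysis (PCA) does, or by keeping a few of the coordinates themselves. The second option is easier to interpret, and it requires fewer measurements. In linear algebra its price is well understood. The best $p$ columns of a matrix approximate it to within a factor $p+1$ of the best matrix of rank $p$, both for the sum of squared errors~\cite{DRVW} and for the sum of absolute errors~\cite{CGKLPW}.

This article concerns the corresponding question for multivariate extremes. Versions of PCA based on linear subspaces were developed in~\cite{CT, DS}, see~\cite{CSW} for a recent overview. Reinbott and Jan{\ss}en~\cite{RJ} instead encode and decode a max-stable vector $X$ by max-linear maps, so that the reconstruction $B\diamond W\diamond X$ is again max-stable. Their Theorem~1 shows that a perfect reconstruction from $p$ components exists if and only if all coordinates of $X$ are max-linear combinations of $p$ of them. In simulations they also observe that the fitted encoder nearly selects $p$ coordinates even when no perfect reconstruction exists. The theorem does not cover this case. Its proof rests on the uniqueness of bases of max cones~\cite{But, BSS}, and needs certain products of coefficients to equal one exactly. We are not aware of an earlier quantitative version.

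The linear results do not carry over, because a max-linear factorization through $p$ unrestricted factors need not say anything about subsets of $p$ coordinates. This is seen in~\cite[Example~1]{RJ} and, for the Boolean semiring, in~\cite{DHJWZ}. For algorithms that compute such factorizations, see~\cite{KM}. In separable nonnegative matrix factorization~\cite{AGKM} and in latent linear factor models for extremes~\cite{BB}, it is an assumption that the factors occur among the coordinates, and the noise bound of~\cite[Theorem~5.7]{AGKM} involves a conditioning parameter. Here the existence of good coordinates has to be deduced from the form of the encoder.

We show that the characterization of~\cite{RJ} is stable, with an error that is linear in the reconstruction error and with constants that do not depend on the distribution. For equal marginal scales and $2\le p<d$, the worst ratio between the error of the best $p$ coordinates and the error of max-stable PCA lies in $[d-p,\,d-p+1]$. Thus selection always has a bounded price but, unlike in the linear case, the price grows with the ambient dimension as soon as $p\ge2$. We then use stability to obtain a selection procedure that avoids the non-convex optimization problem of max-stable PCA.

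Section~\ref{sec:background} collects the facts we need about max-stable PCA. Section~\ref{sec:stability} contains the stability result, Theorem~\ref{thm:stability}, and its optimality, Theorem~\ref{thm:sharp}. The selection procedure and its consistency are treated in Section~\ref{sec:stats}. A further example and all proofs follow in the supplementary sections.

\section{Background}\label{sec:background}

\subsection{Notation and conventions}

We write $[d]=\{1,\dots,d\}$, use $\vee$ for maxima and put $x_+=x\vee0$. The $k$th row of a matrix $B$ is $B_k$. The max-linear product of nonnegative matrices or vectors is $(B\diamond W)_{ki}=\bigvee_jB_{kj}W_{ji}$. A \emph{pair with $p$ components} is an element $(B,W)$ of $[0,\infty)^{d\times p}\times[0,\infty)^{p\times d}$. The nonnegative part of the unit sphere of a fixed norm on $\mathbb R^d$ is $\Sp$. For a function $f$ on $\Sp$ we write $\|f\|=\int|f|\,dS$, where $S$ is the spectral measure under consideration.

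\subsection{Max-stable distributions}

A random vector $X$ is max-stable with $1$-Fr\'echet margins if
\[
\P(X\le z)=\exp\Big(-\int_{\Sp}\bigvee_{i=1}^d\frac{a_i}{z_i}\,S(da)\Big),\qquad z\in(0,\infty)^d,
\]
for a finite measure $S$, its spectral measure. Every finite measure on $\Sp$ occurs in this way. The scale of $X_k$ is $\sigma_k=\int a_k\,S(da)$. The margins are non-degenerate if all $\sigma_k>0$, and standard if all $\sigma_k=1$. In the non-degenerate case we use the functions
\begin{equation}\label{eq:f}
f_k(a):=a_k/\sigma_k,\qquad\text{which satisfy }\|f_k\|=1.
\end{equation}
By~\cite[Lemma~1]{RJ}, the spectral distance of~\cite{DR} between two max-linear combinations of $X$ is
\begin{equation}\label{eq:rho}
\rho\Big(\bigvee_ib_iX_i,\bigvee_ic_iX_i\Big)=\int_{\Sp}\Big|\bigvee_ib_ia_i-\bigvee_ic_ia_i\Big|\,S(da).
\end{equation}
It vanishes exactly when the two variables agree almost surely. In examples, $Z_0,Z_1,\dots$ are independent standard $1$-Fr\'echet variables. Then $\bigvee_lb_lZ_l$ has scale $\sum_lb_l$, and its distance from $\bigvee_lc_lZ_l$ is $\sum_l|b_l-c_l|$.

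\subsection{Max-stable PCA and coordinate selection}

The optimal reconstruction error of max-stable PCA with $p$ components is
\[
R_p(X):=\inf_{(B,W)}\sum_{k=1}^d\rho(B_k\diamond W\diamond X,X_k),
\]
where the infimum runs over all pairs with $p$ components. It is attained~\cite[Lemma~S2]{RJ}. We compare it with the error of encoders that only keep coordinates.

\begin{definition}
Let $X$ be max-stable with non-degenerate $1$-Fr\'echet margins. For $\emptyset\ne I\subseteq[d]$ and $k\in[d]$ put
\[
\rho_k(I):=\min_{\lambda\in[0,\infty)^I}\rho\Big(\bigvee_{i\in I}\lambda_iX_i,X_k\Big),\qquad
\Rsel_p(X):=\min_{|I|=p}\sum_{k=1}^d\rho_k(I).
\]
We call $\Rsel_p(X)$ the \textbf{selection error}, and we call $I$ a \textbf{generating set} if $\rho_k(I)=0$ for all $k$.
\end{definition}

The minimum over $\lambda$ exists because the distance is continuous and at least $\lambda_i\sigma_i-\sigma_k$ for each $i\in I$. Clearly $\rho_k(I)\le\sigma_k$, $\rho_k(I)=0$ for $k\in I$, and $\rho_k(I)$ does not increase when $I$ is enlarged. Also $R_p(X)\le\Rsel_p(X)$. In this notation, \cite[Theorem~1]{RJ} reads
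\begin{equation}\label{eq:RJ}
R_p(X)=0\quad\Longleftrightarrow\quad\Rsel_p(X)=0.
\end{equation}

\section{Stability of perfect reconstruction}\label{sec:stability}

To treat all marginal scales at once, we measure the error in each coordinate relative to its scale. For a pair $(B,W)$ let
\begin{equation}\label{eq:eps}
\eps:=\sum_{k=1}^d\frac{\rho(B_k\diamond W\diamond X,X_k)}{\sigma_k},\qquad
\eps_\infty:=\int_{\Sp}\bigvee_{k=1}^d\frac{|B_k\diamond W\diamond a-a_k|}{\sigma_k}\,S(da).
\end{equation}
For standard margins, $\eps$ is the reconstruction error of~\cite{RJ}. The quantity $\eps_\infty\in[\eps/d,\eps]$ counts only the worst coordinate in each extremal direction. Our main result applies to every pair, whether optimal or not.

\begin{theorem}\label{thm:stability}
Let $X$ be a $d$-variate max-stable random vector with non-degenerate $1$-Fr\'echet margins, let $1\le p<d$, and let $(B,W)$ be a pair with $p$ components and errors~\eqref{eq:eps}.
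\begin{enumerate}[(i)]
\item There is a set $I\subseteq[d]$ with $|I|=p$ such that
\[
\bigvee_{k=1}^d\frac{\rho_k(I)}{\sigma_k}\le\min\{2\eps,\ (2p+3)\eps_\infty\}.
\]
\item There is a set $I\subseteq[d]$ with $|I|=p$ such that
\[
\sum_{k=1}^d\frac{\rho_k(I)}{\sigma_k}\le(d-p+1)\,\eps.
\]
\end{enumerate}
\end{theorem}

The case $\eps=0$ is~\eqref{eq:RJ}, which the proof does not use. No separation between the coordinates is required, and the constants in (i) do not depend on $d$. The next example shows that the growth with $d$ in (ii) is unavoidable.

\begin{example}\label{ex:lower}
Let $2\le p<d$, $\kappa\ge1$, $\theta\in(0,1)$ and $\eta>0$. Define
\[
X_1=\frac{Z_1\vee Z_2}{2\kappa},\qquad X_l=Z_l\quad(2\le l\le p),\qquad
X_k=\frac{\eta Z_0\vee\theta Z_1\vee Z_2}{1+\theta+\eta}\quad(p<k\le d).
\]
Then $\sigma_1=1/\kappa$ and all other scales equal one. Consider the encoding
\[
Y_1=2\kappa X_1\vee(1+\theta+\eta)X_d=\eta Z_0\vee Z_1\vee Z_2,\qquad Y_l=X_l\quad(2\le l\le p).
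\]
Reconstructing $X_1$ by $Y_1/(2\kappa)$, $X_l$ by $Y_l$ and $X_k$ by $(\theta Y_1\vee Y_2)/(1+\theta+\eta)$ gives
\begin{equation}\label{eq:exPCA}
R_p(X)\le\frac{\eta}{2\kappa}+\frac{(d-p)(1-\theta)\eta}{1+\theta+\eta}.
\end{equation}
Now let $I$ omit some $l\le p$, and let $\bigvee_mc_mZ_m$ be a max-linear combination of the $X_i$, $i\in I$. If $l\ge3$, then $c_l=0$, so $\rho_l(I)\ge1$. If $l=2$, then $c_1\ge\theta c_2$, so $c_1+|1-c_2|\ge\theta$ and $\rho_2(I)\ge\theta$. If $l=1$, then $c_1\le\theta c_2$, so
\[
|1-c_1|+|1-c_2|\ge(1-c_1)+\theta(c_2-1)\ge1-\theta
\]
and $\rho_1(I)\ge(1-\theta)/(2\kappa)$. None of these bounds depends on $\eta$. The only other set of size $p$ is $[p]$, whose coordinates do not involve $Z_0$. Hence, for all sufficiently small $\eta$,
\begin{equation}\label{eq:exSel}
\Rsel_p(X)\ge\frac{(d-p)\eta}{1+\theta+\eta}.
\end{equation}
The ratio of the right-hand sides of~\eqref{eq:exSel} and~\eqref{eq:exPCA} tends to $\kappa(d-p)$ if first $\eta\to0$ and then $\theta\to1$. The encoder adds the missing source $Z_0$ to $X_1$ and pays for this essentially once. A selection pays for it in each of the $d-p$ remaining coordinates.
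\end{example}

For $\kappa\ge1$, let $K(d,p,\kappa)$ be the smallest constant such that
\[
\Rsel_p(X)\le K(d,p,\kappa)\,R_p(X)
\]
for all $d$-variate max-stable $X$ with non-degenerate $1$-Fr\'echet margins and $\max_k\sigma_k\le\kappa\min_k\sigma_k$.

\begin{theorem}\label{thm:sharp}
For all $d\ge2$ and $\kappa\ge1$ we have $K(d,1,\kappa)=2-2/d$ and
\[
\kappa(d-p)\le K(d,p,\kappa)\le\kappa(d-p+1),\qquad 2\le p<d.
\]
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item The summand $1$ in the upper bound cannot simply be deleted: Example~\ref{ex:strict} shows that $K(3,2,1)>1$.
\item The bound $2$ for $p=1$ is the familiar rank-one case of linear column selection, see~\cite{CGKLPW}. The contrast with the linear factor $p+1$ begins at $p=2$.
\item Example~\ref{ex:lower} also shows a limit of the selection behaviour seen in the simulations of~\cite{RJ}. An encoder with two large entries in one row can beat every selection by a factor close to $d-p$, even for standard margins.
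\end{enumerate}
\end{remark}

The proof of Theorem~\ref{thm:stability} regards $B$ and $W$ as edge weights of a graph on the coordinates and the $p$ components. Heaviest paths and cycles are standard tools of max-algebraic spectral theory~\cite{But}, and following a maximizing edge from each node is the basic step of policy iteration~\cite{CCGMQ}. We first use a matching to remove the cycles of weight above one. For each direction $a$, the maximizing edges then end either in a matched coordinate or in a cycle, and the residuals control how far the weight of that cycle falls below one. Selecting coordinates on heaviest cycles gives (i). For (ii) we select at random and average, as is common in column selection~\cite{DRVW, DHJWZ}. The probabilities are the spectral masses of the cycles, which makes the additional error vanish in expectation.

\section{Computation and statistics of coordinate selection}\label{sec:stats}

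Theorem~\ref{thm:stability} starts from a good pair $(B,W)$, and the numerical method of~\cite{RJ} searches for such a pair only locally. The following procedure needs just the spectral measure and a tolerance $\tau\ge0$. Its second step asks whether a coordinate is explained by the coordinates outside a neighbourhood of it, an idea used for linear factorizations in~\cite{AGKM}. Here the radius is chosen separately for each coordinate. The third step is the greedy rule of~\cite{Ple} for the weighted $p$-center problem.

\begin{definition}\label{def:alg}
With $f_k$ as in~\eqref{eq:f}, the \textbf{selection $I_\tau$ at tolerance $\tau$} is obtained as follows.
\begin{enumerate}[1.]
\item Put $\gamma_{ki}=\max\{\lambda\in[0,1]:\|(\lambda f_i-f_k)_+\|\le\tau\}$. Let $\Gamma$ be the $d$th power of the matrix $\gamma$ with respect to $\diamond$, and put $D(k,i)=1-\Gamma_{ki}\Gamma_{ik}$.
\item For each $k$, let $t_k$ be the largest $t\in\{D(k,i):i\in[d]\}$ with
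\begin{equation}\label{eq:radius}
\Big\|\Big(f_k-\bigvee_{i:\,D(k,i)\ge t}\Gamma_{ki}f_i\Big)_+\Big\|\le\tau,
\end{equation}
and put $N_k=\{i:D(k,i)\le t_k\}$. Since $\Gamma_{kk}=1$, the value $t=0$ is admissible.
\item Go through the indices $k$ in order of increasing $t_k$. Add $k$ to $I_\tau$ if $N_k$ is disjoint from $N_l$ for every $l$ added before.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:alg}
Let $X$ be a $d$-variate max-stable random vector with non-degenerate $1$-Fr\'echet margins and let $\tau\ge0$.
\begin{enumerate}[(i)]
\item If some pair with $p$ components has $\min\{2\eps,(2p+3)\eps_\infty\}\le\tau$, then $|I_\tau|\le p$.
\item For every $k\in[d]$,
\[
\frac{\rho_k(I_\tau)}{\sigma_k}\le\Big\|f_k-\bigvee_{i\in I_\tau}\Gamma_{ki}f_i\Big\|\le(|I_\tau|+3)\,d\,\tau.
\]
\item If $S$ consists of $m$ atoms, then $I_\tau$ and $\Gamma$ can be computed with $O(d^3+d^2m\log(2m))$ arithmetic operations and comparisons.
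\end{enumerate}
\end{theorem}

For standard margins, the output therefore certifies that $R_p(X)>\tau/2$ for all $p<|I_\tau|$. This is a lower bound on the global minimum of max-stable PCA.

For data, we apply the procedure to an estimator $\hat S_n$ of $S$, that is, a random finite measure on $\Sp$. Its accuracy enters through
\[
\Delta_n:=\sup_{b\in[0,1]^d}\Big|\int\bigvee_ib_ia_i\,\hat S_n(da)-\int\bigvee_ib_ia_i\,S(da)\Big|.
\]

\begin{corollary}\label{cor:cons}
Let $X$ be as in Theorem~\ref{thm:alg} and let $p_0$ be the smallest $p$ with $R_p(X)=0$. Suppose that $0<\tau_n\to0$ and $\Delta_n/\tau_n\to0$ in probability. Then, with probability tending to one, the selection at tolerance $\tau_n$ computed from $\hat S_n$ is a generating set of $X$ with exactly $p_0$ elements.
\end{corollary}

The consistency theorem~\cite[Theorem~2]{RJ} assumes that $\int f\,d\hat S_n\to\int f\,dS$ in probability for all continuous $f$. This implies $\Delta_n\to0$ in probability, since the functions $a\mapsto\bigvee_ib_ia_i$, $b\in[0,1]^d$, form a compact set in the supremum norm. Under that assumption, Corollary~\ref{cor:cons} applies whenever $\tau_n\to0$ slowly enough, and the number of components need not be known.

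\section{Discussion}

We have shown that a max-stable vector which is almost perfectly reconstructable is almost generated by $p$ of its coordinates. For equal scales, the worst-case price of using these coordinates as the encoding is now known up to an additive constant of one, for all $d$ and $p$.

The exact value of $K(d,p,\kappa)$ within the interval of Theorem~\ref{thm:sharp} remains open for $p\ge2$, and we do not claim that the constants in Theorem~\ref{thm:stability}(i) are optimal. The guarantee for the polynomial-time procedure is weaker than Theorem~\ref{thm:stability}(i) by a factor of order $pd$. It would be useful to know how much of this loss is necessary, and how to choose the tolerance from data.

\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{example}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
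\renewcommand{\theexample}{S\arabic{example}}

\section{Example to illustrate that the factor $d-p$ can be exceeded}

\begin{example}\label{ex:strict}
Consider the vector with standard margins given by
\[
X_1=\tfrac1{28}(6Z_2\vee20Z_3\vee2Z_4),\qquad X_2=Z_4,\qquad X_3=\tfrac1{13}(Z_1\vee10Z_3\vee2Z_4).
\]
Encode it by $Y_1=28X_1\vee13X_3$ and $Y_2=X_2$, and reconstruct its coordinates by $Y_1/28$, $Y_2$ and $(\frac12Y_1\vee2Y_2)/13$. This gives $R_2(X)\le\frac1{28}+\frac7{26}=\frac{111}{364}$. On the other hand, after optimizing the coefficient of $X_2$,
\begin{align*}
\rho_3(\{1,2\})&=\tfrac1{13}\min_{\lambda\ge0}\big(1+6\lambda+|10-20\lambda|+(2\lambda-2)_+\big)=\tfrac4{13},\\
\rho_1(\{2,3\})&=\tfrac1{28}\min_{\lambda\ge0}\big(\lambda+6+|20-10\lambda|+(2\lambda-2)_+\big)=\tfrac{10}{28}.
\end{align*}
Every max-linear combination $\bigvee_lc_lZ_l$ of $X_1$ and $X_3$ has $c_3\ge5c_4$, so $\rho_2(\{1,3\})=1$. Hence $\Rsel_2(X)=\frac{112}{364}>R_2(X)$.
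\end{example}

\section{Proofs}

We repeatedly use a telescoping identity. In a directed graph with edge weights $w(x,y)\ge0$, the weight $w(P)$ of a walk $P=(x_0,\dots,x_m)$ is the product of its edge weights, and equals one if $m=0$. For any numbers $F_x$ attached to the nodes,
\begin{equation}\label{eq:tele}
w(P)F_{x_m}-F_{x_0}=\sum_{t=0}^{m-1}w(x_0,\dots,x_t)\big(w(x_t,x_{t+1})F_{x_{t+1}}-F_{x_t}\big).
\end{equation}
A path is a walk without repeated nodes. A cycle is a closed walk with at least one edge and no other repetition.

\subsection{The graph of a matrix pair}

We work in the setting of Theorem~\ref{thm:stability}. Replace $B_{kj}$ by $B_{kj}/\sigma_k$ and $W_{ji}$ by $\sigma_iW_{ji}$, and put
\[
g_j=\bigvee_iW_{ji}f_i,\qquad h_k=\bigvee_jB_{kj}g_j,\qquad r=\bigvee_k|f_k-h_k|.
\]
By~\eqref{eq:rho}, $\eps=\sum_k\|f_k-h_k\|$ and $\eps_\infty=\|r\|$. If $W=0$, then $\eps\ge\eps_\infty\ge1$ and the theorem follows from $\rho_k(I)\le\sigma_k$ for $k\notin I$. Otherwise we delete the zero rows of $W$ with the corresponding columns of $B$, and rescale the remaining rows and columns so that $\|g_j\|=1$ and the $h_k$ are unchanged. We call the remaining indices $j$ \emph{factors} and regard them as distinct from the \emph{coordinates} $i,k,l\in[d]$. There are at most $p$ factors.

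For each coordinate define
\[
u_k=(f_k-h_k)_+,\qquad v_k=(h_k-f_k)_+,\qquad s_k=1+\|v_k\|,
\]
and let $\eps_u=\sum_k\|u_k\|$ and $\eps_v=\sum_k\|v_k\|$, so that $\eps=\eps_u+\eps_v$. Integrating $W_{ji}f_i\le g_j$ and $B_{kj}g_j\le f_k+v_k$ gives
\begin{equation}\label{eq:entries}
W_{ji}\le1,\qquad B_{kj}\le s_k.
\end{equation}

Call $(j,i)$ \emph{tight} if $W_{ji}s_i>1$. Fix a maximal matching of tight pairs, that is, a maximal family of them in which no factor or coordinate occurs twice. Factors and coordinates that occur in it are \emph{matched}, and the others are \emph{free}. Since $p<d$, there is a free coordinate. We define a graph on the factors and coordinates with the following edges, where weight zero is allowed.
\begin{itemize}
\item A free coordinate $i$ has an edge of weight $B_{ij}$ to every factor $j$.
\item A free factor $j$ has an edge of weight $W_{ji}$ to every coordinate $i$.
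\item A matched factor $j$ has a single outgoing edge, of weight $W_{ji}$, to its partner $i$.
\item A matched coordinate has no outgoing edge, and is also called a \emph{sink}.
\end{itemize}
Note that cycles contain only free nodes. Put $F_i=f_i$ for coordinates and $F_j=g_j$ for factors. For a factor $j$ let $v_j=0$, and let $u_j=0$ if $j$ is free and $u_j=g_j-W_{ji}f_i\ge0$ if $j$ is matched to $i$. Finally, let $u=\sum_xu_x$ and $v=\sum_xv_x$, where both sums run over the nodes that are not sinks.

\begin{lemma}\label{lem:graph}
\begin{enumerate}[(i)]
\item If $x$ is not a sink, then $F_x-u_x\le\bigvee_yw(x,y)F_y\le F_x+v_x$, the maximum being over the edges leaving $x$.
\item If $j$ is matched to $i$, then $\|u_j\|\le\|v_i\|$. Consequently $\|u\|+\|v\|\le\eps$.
\item Walks that start at a factor, and closed walks, have weight at most one. Walks that start at a coordinate $k$ have weight at most $s_k$.
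\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates the definitions. For (ii), tightness gives $\|u_j\|=1-W_{ji}\le1-1/s_i\le\|v_i\|$. The partners $i$ are distinct, and as sinks they contribute nothing else to $u+v$.

For (iii), consider consecutive edges $j\to i\to j'$. The coordinate $i$ has an outgoing edge, so it is free, and hence $j$ is free. By maximality of the matching, $(j,i)$ is not tight. Thus $W_{ji}B_{ij'}\le W_{ji}s_i\le1$ by~\eqref{eq:entries}. A walk that starts at a factor splits into such pairs of edges and possibly one last edge of weight $W_{ji}\le1$. A closed walk with at least one edge can be started at a factor. For a walk that starts at $k$, the first edge has weight at most $s_k$.
\end{proof}

For a free coordinate $k$, let $\phi_k(x)$ be the largest weight of a walk from $k$ to $x$, and zero if there is no such walk. By Lemma~\ref{lem:graph}(iii), removing closed subwalks does not decrease the weight. So the maximum is attained by a path, and $\phi_k(x)\le s_k$. For a free coordinate $i$ and a free factor $j$ put
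\[
\beta_k(i,j)=\phi_k(j)-\phi_k(i)B_{ij}\ge0.
\]

For $a\in\Sp$ and a node $x$ that is not a sink, let $T_a(x)$ be the successor $y$ that maximizes $w(x,y)F_y(a)$, with ties broken by a fixed order. The cycles of the map $T_a$ are pairwise disjoint. On each of them we \emph{mark} the edge $i\to j$ that enters the factor of smallest index. For free $i$ and $j$, let $A_{ij}$ be the Borel set of those $a$ for which $i\to j$ is marked. For fixed $j$ these sets are disjoint. For $a\in A_{ij}$ let $C_j(a)$ be the cycle in question and put $c_j(a)=\sum_{x\in C_j(a)}u_x(a)$. Outside $\bigcup_iA_{ij}$ put $c_j=0$. Since the cycles are disjoint and $u_j=0$ for free factors,
\begin{equation}\label{eq:csum}
\sum_j\|c_j\|\le\eps_u.
\end{equation}
Here and in the rest of the proof of Theorem~\ref{thm:stability}, sums over $i$ and $j$ run over free coordinates and free factors unless stated otherwise.

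\begin{lemma}\label{lem:cycle}
Let $k$ be a free coordinate. If a cycle $C$ of the graph contains the edge $i\to j$, then $\beta_k(i,j)\le s_k(1-w(C))$. Moreover, for $a\in A_{ij}$,
\begin{equation}\label{eq:cycle}
\big(1-w(C_j(a))\big)g_j(a)\le c_j(a),\qquad\text{and hence}\qquad\beta_k(i,j)g_j(a)\le s_kc_j(a).
\end{equation}
\end{lemma}

\begin{proof}
Extending a heaviest walk from $k$ to $j$ along $C$ to $i$ shows that $\phi_k(i)B_{ij}\ge\phi_k(j)w(C)$, which gives the first claim. For the second, apply~\eqref{eq:tele} to $C_j(a)$ started at $j$. All initial segments have weight at most one, and by Lemma~\ref{lem:graph}(i) the bracket at a node $x$ is at least $-u_x(a)$.
\end{proof}

Now let $\iota$ be any map from the free factors to the free coordinates. Let $I$ consist of the matched coordinates and the values of $\iota$, so that $1\le|I|\le p$. Every $k\notin I$ is free, and we approximate $f_k$ by
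\[
\hat f_k=\bigvee_{l\in I}\phi_k(l)f_l,\qquad\text{so that}\qquad\rho_k(I)/\sigma_k\le\|f_k-\hat f_k\|.
\]
For a walk $P=(x_0,\dots,x_m)$ write $u(P)=\sum_{t<m}u_{x_t}$ and $v(P)=\sum_{t<m}v_{x_t}$.

\begin{lemma}\label{lem:pointwise}
Fix $k\notin I$ and $a\in\Sp$, and evaluate all functions at $a$. There is a path $P$ starting at $k$ with $\hat f_k-f_k\le s_kv(P)$. There is also a walk $Q=(x_0,\dots,x_m)$ starting at $k$, with $x_0,\dots,x_{m-1}$ distinct, for which one of the following holds.
\begin{enumerate}[(a)]
\item $Q$ meets no cycle of $T_a$, and $f_k-\hat f_k\le s_ku(Q)$.
\item For some $i,j$ with $a\in A_{ij}$, the walk $Q$ meets no cycle of $T_a$ other than $C_j(a)$, and
\[
f_k-\hat f_k\le s_k\big(u(Q)+v_{\iota(j)}\big)+\big(\beta_k(\iota(j),j)-\beta_k(i,j)\big)g_j.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Every element of $I$ can be reached from $k$. Choose $l\in I$ with $\hat f_k=\phi_k(l)f_l$ and a heaviest path $P$ from $k$ to $l$. The first claim follows from~\eqref{eq:tele} and Lemma~\ref{lem:graph}(i) and (iii).

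Next follow the orbit $k,T_a(k),T_a^2(k),\dots$. For each initial segment $Q$ of it, ending at a node $y$, the same two facts give
\begin{equation}\label{eq:orbit}
f_k\le w(Q)F_y+s_ku(Q).
\end{equation}
If the orbit ends at a sink $l$, take $Q$ to be the whole orbit. Then $l\in I$ and $w(Q)f_l\le\hat f_k$, which proves (a).

Otherwise the orbit enters a cycle, with marked edge $i\to j$. Let $Q$ follow the orbit up to the first visit of $i$ and then take the edge to $j$. The nodes up to $i$ are distinct and $w(Q)\le\phi_k(i)B_{ij}$. Thus~\eqref{eq:orbit} gives $f_k\le\phi_k(i)B_{ij}g_j+s_ku(Q)$. For $l=\iota(j)$ we have $f_l\ge B_{lj}g_j-v_l$, and so $\hat f_k\ge\phi_k(l)B_{lj}g_j-s_kv_l$. Subtracting proves (b), because $\phi_k(i)B_{ij}-\phi_k(l)B_{lj}=\beta_k(l,j)-\beta_k(i,j)$.
\end{proof}

For free $i,j,k,l$ define the numbers
\[
\mu_{ij}=\int_{A_{ij}}g_j\,dS,\qquad\xi_{kj}(l)=\sum_i\mu_{ij}\big(\beta_k(l,j)-\beta_k(i,j)\big).
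\]
They do not depend on $\iota$, and the masses $\mu_{ij}$ do not depend on $k$.

\begin{lemma}\label{lem:integrated}
For every map $\iota$ and every $k\notin I$,
\[
\|f_k-\hat f_k\|\le s_k\eps+\sum_j\xi_{kj}(\iota(j)).
\]
\end{lemma}

\begin{proof}
Let $u^0=u-\sum_jc_j\ge0$. At a point $a$, this is the part of $u$ contributed by nodes outside the cycles of $T_a$. Put
\[
\psi_j=s_kc_j+\sum_i\ind_{A_{ij}}\big(\beta_k(\iota(j),j)-\beta_k(i,j)\big)g_j.
\]
By~\eqref{eq:cycle} and $\beta_k\ge0$, every $\psi_j$ is nonnegative. Lemma~\ref{lem:pointwise} gives $\hat f_k-f_k\le s_kv$. In its case (a) we have $u(Q)\le u^0$, so $f_k-\hat f_k\le s_ku^0$. In case (b) we have $u(Q)\le u^0+c_j$, so $f_k-\hat f_k\le s_k(u^0+v)+\psi_j$. Therefore, at every point,
\[
|f_k-\hat f_k|\le s_k(u^0+v)+\sum_j\psi_j.
\]
The right-hand side has integral $s_k(\|u\|+\|v\|)+\sum_j\xi_{kj}(\iota(j))$, and Lemma~\ref{lem:graph}(ii) finishes the proof.
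\end{proof}

\subsection{Proofs of results from Section~\ref{sec:stability}}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
\emph{(i)} Every free factor $j$ lies on a cycle $j\to i\to j$. Choose a heaviest cycle $C_j^*$ through $j$, and let $\iota(j)$ be the predecessor of $j$ on it. For $k\notin I$ and $a\in A_{ij}$, Lemma~\ref{lem:cycle} gives
\begin{equation}\label{eq:heaviest}
\beta_k(\iota(j),j)g_j(a)\le s_k\big(1-w(C_j^*)\big)g_j(a)\le s_k\big(1-w(C_j(a))\big)g_j(a)\le s_kc_j(a).
\end{equation}
Hence $\xi_{kj}(\iota(j))\le s_k\|c_j\|$. By Lemma~\ref{lem:integrated}, \eqref{eq:csum} and $\eps_u\le\eps-\|v_k\|$,
\[
\|f_k-\hat f_k\|\le s_k(\eps+\eps_u)\le(1+\|v_k\|)(2\eps-\|v_k\|).
\]
This is at most $2\eps$ if $2\eps\le1$. Since $\rho_k(I)\le\sigma_k$, we get $\rho_k(I)/\sigma_k\le2\eps$ in all cases.

For the second bound we use the same set $I$. Let $q$ be the number of free factors and let $z$ be the sum of the $u_j$ over the matched factors. Lemma~\ref{lem:graph}(ii) gives $\|z\|\le(p-q)\eps_\infty$. Consider either of the walks $P$ and $Q$ in Lemma~\ref{lem:pointwise} without its last node. Its nodes are distinct, its coordinates are free, and between two consecutive coordinates lies a free factor. It therefore contains at most $q+1$ coordinates, so that
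\[
v(P)\le(q+1)r,\qquad u(Q)\le(q+1)r+z.
\]
A cycle contains at most $q$ coordinates, so $c_j\le qr$. Now Lemma~\ref{lem:pointwise}, \eqref{eq:heaviest} and $v_{\iota(j)}\le r$ give $|f_k-\hat f_k|\le s_k((2q+2)r+z)$. Thus
\[
\|f_k-\hat f_k\|\le s_k(p+q+2)\eps_\infty\le(1+\eps_\infty)(2p+2)\eps_\infty.
\]
This is at most $(2p+3)\eps_\infty$ if $(2p+3)\eps_\infty\le1$, and otherwise we again use $\rho_k(I)\le\sigma_k$. Enlarging $I$ to $p$ elements proves (i).

\emph{(ii)} If $\eps>1$, any set of $p$ coordinates will do, so let $\eps\le1$. Choose the values $\iota(j)$ independently at random with
\[
\P(\iota(j)=i)=\mu_{ij}\Big/\sum_{i'}\mu_{i'j}.
\]
If the denominator is zero, then $\xi_{kj}\equiv0$ and we let $\iota(j)$ be a fixed free coordinate. For all free $k,j,l$, the choice of probabilities and~\eqref{eq:cycle} give, respectively,
\[
\E\,\xi_{kj}(\iota(j))=0,\qquad\xi_{kj}(l)\ge-s_k\|c_j\|.
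\]
For free $k$, the event $k\notin I$ means that $\iota(j')\ne k$ for all $j'$. By independence and the last display,
\begin{align*}
\E\big[\ind_{\{k\notin I\}}\xi_{kj}(\iota(j))\big]
&=-\xi_{kj}(k)\,\P(\iota(j)=k)\prod_{j'\ne j}\P(\iota(j')\ne k)\\
&\le s_k\|c_j\|\,\P(\iota(j)=k).
\end{align*}
Put $m_k=\sum_j\|c_j\|\P(\iota(j)=k)$. By~\eqref{eq:csum}, we have $\sum_km_k\le\eps_u$ and $m_k\le\eps\,\P(k\in I)$. Lemma~\ref{lem:integrated} now yields
\begin{align*}
\E\sum_{k\notin I}\big(\|f_k-\hat f_k\|-\eps\big)
&\le\sum_{k\text{ free}}\Big(\|v_k\|\,\eps\,\P(k\notin I)+(1+\|v_k\|)m_k\Big)\\
&\le\eps_u+\eps\,\eps_v\le\eps.
\end{align*}
So for some outcome, $\sum_{k\notin I}\rho_k(I)/\sigma_k\le(n+1)\eps$, where $n=d-|I|\ge d-p$. Add to $I$ the $p-|I|$ coordinates $k\notin I$ with the largest values of $\rho_k(I)/\sigma_k$. The errors of the other $d-p$ coordinates do not increase, and their sum is at most
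\[
\frac{d-p}{n}(n+1)\eps\le(d-p+1)\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $p\ge2$. The lower bound is Example~\ref{ex:lower}. For every pair $(B,W)$, Theorem~\ref{thm:stability}(ii) gives
\[
\Rsel_p(X)\le(d-p+1)\,\eps\max_k\sigma_k\le\kappa(d-p+1)\sum_k\rho(B_k\diamond W\diamond X,X_k),
\]
which is the upper bound.

Let $p=1$ and fix a pair with $B=(b_1,\dots,b_d)^T$. Put $Y=W\diamond X$, $e_k=\rho(b_kY,X_k)$, $e=\sum_ke_k$ and $t=\Rsel_1(X)-e$. We claim that $t\le(1-2/d)e$, and may assume $t>0$. Then $B\ne0$, and we rescale so that $\sum_kb_k=1$. If $b_i>0$, approximating each $X_k$ by $(b_k/b_i)X_i$ shows that
\[
\Rsel_1(X)\le\sum_{k\ne i}\Big(e_k+\frac{b_k}{b_i}e_i\Big)=e+e_i\Big(\frac1{b_i}-2\Big).
\]
Hence $b_i\le e_i/(t+2e_i)$, which also holds if $b_i=0$. Summing over $i$ and using the concavity of $x\mapsto x/(t+2x)$ gives $1\le e/(t+2e/d)$. This is the claim, so $K(d,1,\kappa)\le2-2/d$.

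For the reverse inequality, let $X_k$ be the maximum of the $Z_l$ with $l\in\{0,\dots,d\}\setminus\{k\}$. All scales are equal. Each $X_k$ is at distance one from $\bigvee_iX_i$, so $R_1(X)\le d$. For $i\ne k$ and $\lambda\ge0$ we have $\rho(\lambda X_i,X_k)=(d-1)|1-\lambda|+1+\lambda\ge2$. Hence $\Rsel_1(X)\ge2(d-1)$.
\end{proof}

\subsection{Proofs of results from Section~\ref{sec:stats}}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The matrix $\gamma$ has entries in $[0,1]$ and unit diagonal. So $\Gamma_{ki}$ is the largest $\gamma$-weight of a walk from $k$ to $i$, and
\[
\gamma_{ki}\le\Gamma_{ki}\le1,\qquad\Gamma_{kl}\Gamma_{li}\le\Gamma_{ki}.
\]
Since $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$, the symmetric function $D$ satisfies the triangle inequality.

\emph{(i)} We may assume $p<d$. Theorem~\ref{thm:stability}(i) provides a set $J$ with $|J|=p$ and $\rho_k(J)\le\tau\sigma_k$ for all $k$. Fix $k$, choose $h=\bigvee_{i\in J}\lambda_if_i$ with $\|f_k-h\|\le\tau$, and put $s=1\vee\|h\|$. Then $\lambda_i/s\le1$ and $\|(\lambda_if_i/s-f_k)_+\|\le\|(h-f_k)_+\|\le\tau$. Hence $\lambda_i/s\le\gamma_{ki}\le\Gamma_{ki}$.

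We also have $\|(f_k-h/s)_+\|\le\tau$. This is clear if $s=1$. If $s>1$, then $f_k$ and $h/s$ have the same integral, so $\|(f_k-h/s)_+\|=\|(h/s-f_k)_+\|\le\tau$. It follows that~\eqref{eq:radius} holds for $t=\min_{i\in J}D(k,i)$. Thus $t_k\ge t$, which means that $J$ meets $N_k$. The sets $N_k$, $k\in I_\tau$, are disjoint, and therefore $|I_\tau|\le|J|=p$.

\emph{(ii)} The first inequality follows from~\eqref{eq:rho}. For each $k$ choose a tree of heaviest paths from $k$ to all $i$ with $\Gamma_{ki}>0$, that is, a shortest path tree for the nonnegative lengths $-\log\gamma$. Let $V_k$ be the sum of $(\gamma_{li}f_i-f_l)_+$ over its at most $d-1$ edges $l\to i$. By~\eqref{eq:tele} and the definition of $\gamma$,
\begin{equation}\label{eq:tree}
\Gamma_{ki}f_i\le f_k+V_k\quad\text{for all }i,\qquad\|V_k\|\le(d-1)\tau.
\end{equation}
In particular, $\tilde f_k:=\bigvee_{i\in I_\tau}\Gamma_{ki}f_i$ satisfies $\tilde f_k\le f_k+V_k$.

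Put $U_l=(f_l-\bigvee_{i:D(l,i)\ge t_l}\Gamma_{li}f_i)_+$, so that $\|U_l\|\le\tau$. Fix a point $a$ and evaluate all functions there. Let $T(l)$ maximize $\Gamma_{li}f_i$ among the $i$ with $D(l,i)\ge t_l$. The orbit of $k$ under $T$ consists of a possibly empty initial part $L$ and a cycle $C$ disjoint from $L$, which it enters at some $l$. Identity~\eqref{eq:tele} with the weights $\Gamma$ gives
\[
f_k\le\Gamma_{kl}f_l+\sum_{i\in L}U_i,\qquad(1-w(C))f_l\le\sum_{i\in C}U_i.
\]
Moreover $w(C)\le\Gamma_{l,T(l)}\Gamma_{T(l),l}\le1-t_l$, which is also valid if $T(l)=l$. Hence $t_lf_l\le\sum_{i\in C}U_i$.

By the third step of Definition~\ref{def:alg}, some $c\in I_\tau$ satisfies $t_c\le t_l$ and $N_c\cap N_l\ne\emptyset$. Thus $D(l,c)\le2t_l$, and by~\eqref{eq:tree},
\[
\tilde f_k\ge\Gamma_{kl}\Gamma_{lc}f_c\ge\Gamma_{kl}\Gamma_{lc}(\Gamma_{cl}f_l-V_c)\ge\Gamma_{kl}f_l-2t_lf_l-V_c.
\]
Combining these estimates, we obtain at every point
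\[
|f_k-\tilde f_k|\le V_k+2\sum_{i=1}^dU_i+\sum_{c\in I_\tau}V_c.
\]
The integral of the right-hand side is at most $(|I_\tau|+3)d\tau$.

\emph{(iii)} The map $\lambda\mapsto\|(\lambda f_i-f_k)_+\|$ is nondecreasing and piecewise linear with at most $m$ breakpoints. Sorting them gives $\gamma_{ki}$ in $O(m\log(2m))$ operations. The Floyd--Warshall algorithm gives $\Gamma$ in $O(d^3)$ operations. To find $t_k$, sort the indices $i$ by decreasing $D(k,i)$ and update the maximum in~\eqref{eq:radius} one index at a time, at cost $O(d\log d+dm)$. The last step takes $O(d^2)$ operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
The scales $\hat\sigma_k$ of $\hat S_n$ satisfy $|\hat\sigma_k-\sigma_k|\le\Delta_n$. We work on the event that $\sigma_k/2\le\hat\sigma_k\le2\sigma_k$ for all $k$, whose probability tends to one. There $\hat S_n$ is the spectral measure of a vector with non-degenerate margins, so the selection $\hat I_n$ is defined and Theorem~\ref{thm:alg} applies. For $M\ge1$ and $b\in[0,M]^d$, the identity $|x-y|=2(x\vee y)-x-y$ gives
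\begin{equation}\label{eq:transfer}
\bigg|\int\Big|\bigvee_ib_ia_i-a_k\Big|\,(\hat S_n-S)(da)\bigg|\le4M\Delta_n.
\end{equation}
Fix a pair with $p_0$ components that reconstructs $X$ perfectly. By~\eqref{eq:transfer}, its error $\eps$ under $\hat S_n$ is at most a constant times $\Delta_n$. This is at most $\tau_n/2$ with probability tending to one, and then $|\hat I_n|\le p_0$ by Theorem~\ref{thm:alg}(i).

Next apply~\eqref{eq:transfer} with $b_i=\hat\Gamma_{ki}\hat\sigma_k/\hat\sigma_i$ for $i\in\hat I_n$ and $b_i=0$ otherwise, where $\hat\Gamma$ is computed from $\hat S_n$. These coefficients are bounded by $M=4\max_k\sigma_k/\min_k\sigma_k$. By Theorem~\ref{thm:alg}(ii),
\[
\rho_k(\hat I_n)\le2\sigma_k(d+3)d\,\tau_n+4M\Delta_n\longrightarrow0\quad\text{in probability}.
\]
There are finitely many sets $I$, and $\max_k\rho_k(I)>0$ for each one that is not generating. Hence $\hat I_n$ is generating with probability tending to one. A generating set has at least $p_0$ elements, which completes the proof.
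\end{proof}

\end{document}
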